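# Exact Rates for the Default Partitioning Scheme in Optimistic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box objectives with many inputs often vary along only a few directions. Optimistic optimization algorithms such as SequOOL are normally run on an axis-aligned partition that ignores these directions, and their regret bounds have motivated learning a better partition. We ask what regret the default partition actually incurs on a multi-index function $g(Ax)$, with $A\in\mathbb R^{m\times d}$ and an interior maximizer. We prove matching upper and lower bounds for every $A$. At near-optimality dimension $\eta$, the known regret exponent is $1/\eta$. The true worst-case exponent is $(1+1/\omega)/\eta$, where $\omega$ measures how well integer vectors approximate the row space of $A$. For almost every $A$ the regret is $\tilde\Theta(n^{-d/(m\eta)})$. For $m\ge2$, this is smaller than the bound of Sunkara and Tripathy for a learned partition. For a random subspace in high dimension and a well-conditioned maximum, the default partition converges exponentially, although $\eta>0$.

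## 1 INTRODUCTION AND MOTIVATION

Optimistic optimization algorithms search a hierarchical partition of the domain (Munos, 2011). When nothing is known about the objective, the usual choice is the round-robin trisection derived from DiRect (Jones et al., 1993). A partition is judged by its near-optimality dimension $\eta$, the growth rate of the number of nearly optimal cells (Grill et al., 2015). With a budget of $n$, SequOOL has regret $\tilde O(n^{-1/\eta})$ (Bartlett et al., 2019).

On a multi-index function $f(x)=g(Ax)$, each good value is repeated along $d-m$ directions, so $\eta$ is large. Sunkara and Tripathy (2025) therefore learn the row space of $A$ and partition that subspace. They prove regret $\tilde O(n^{-\beta/\eta})$ with $\beta=1+\frac{d-m}{2m-1}$, where $\eta$ still refers to the default partition. This compares one upper bound with another. It leaves open how well the default partition does, and hence how much there is to gain.

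The repetition that inflates $\eta$ also helps the algorithm. Many cells meet the affine subspace of maximizers, and one of their centers may lie much closer to it than the cell size. How close it lies is a question of Diophantine approximation. We show that this effect determines the worst-case regret.

Our contributions are as follows.

- We determine the worst-case regret of unmodified SequOOL on the default partition for every $A$, up to a constant factor in the budget (Theorem 4.5).
- For almost every $A$, the known exponent improves by the factor $d/m=1+\frac{d-m}{m}$ (Corollary 4.6 and Table 1). This equals $\beta$ for $m=1$ and exceeds it for $m\ge2$.
- We use the lower bound to identify the classes on which an aligned partition improves the exponent.
- We prove exponential convergence at well-conditioned maxima when $A$ is random and $d$ is large (Theorem 4.7).

| Partition | Subspace | Regret | Source |
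|---|---|---|---|
| default | any | $\tilde O(n^{-1/\eta})$ | Bartlett et al. |
| learned | any | $\tilde O(n^{-\beta/\eta})$ | Sunkara and Tripathy |
| default | contains a nonzero integer vector | $\tilde\Theta(n^{-1/\eta})$ | this paper |
| default | almost every | $\tilde\Theta(n^{-d/(m\eta)})$ | this paper |
| default | any | exponent $(1+1/\omega)/\eta$ | this paper |

*Table 1. Regret of SequOOL on multi-index functions. The last three rows are worst cases over the class in Definition 2.3.*

**Related works.** REMBO (Wang et al., 2016) and RESOO (Qian and Yu, 2016) search a random subspace, while Cartis et al. (2024) learn the subspace. These methods change the search space to obtain rates governed by $m$. We leave the algorithm and its partition unchanged. Fiegel et al. (2020) prove lower bounds in terms of $\eta$ for general functions, without the multi-index constraint.

Bergstra and Bengio (2012) observed that a grid wastes evaluations when few coordinates matter, and Bousquet et al. (2017) quantified this for one-shot designs. The idea that a tilted lattice has well-spread projections is familiar in experimental design (He, 2017). Our Lemma 4.1 is an instance of classical transference (Cassels, 1957, Chapter V; Bugeaud and Laurent, 2005). Our Lemma 4.3 adapts the descent argument for coordinate search (Kolda et al., 2003). The main new work is the lower bound, which must control SequOOL long after it has stopped opening all optimal cells.

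## 2 PROBLEM SETUP & THE ARITHMETIC OF A SUBSPACE

Let $1\le m<d$, $\mathcal X=[-1,1]^d$ and $f(x)=g(Ax)$, where $AA^\top=I_m$. Evaluations are exact. The simple regret $r_n$ is $f^*=\max_{\mathcal X}f$ minus the best value found. Norms are Euclidean. We write $u_\parallel=A^\top Au$ and $u_\perp=u-u_\parallel$, and denote the columns of $A$ by $a_1,\dots,a_d$.

**Definition 2.1 (default partition).** The root is $\mathcal X$, and each closed cell of depth $h$ is trisected along axis $i=(h\bmod d)+1$. The *position* of a cell with center $c$ is $Ac$.

Put $\lambda_h=3^{-\lfloor h/d\rfloor}$. A cell of depth $h$ lies within $\sqrt d\lambda_h$ of its center. If its position is $z$, its children have positions $z$ and $z\pm\frac23\lambda_ha_i$. The centers of depth at most $kd$ form the grid
$$\Lambda_k=\mathcal X\cap(2\cdot3^{-k}\mathbb Z^d).$$

We use the standard assumption, with the same constants for all maximizers.

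**Assumption 2.2.** There are $\nu,\eta,C'>0$ and $\rho\in(0,1)$ such that the following holds at each depth $h$. On every cell containing a maximizer, $f\ge f^*-\nu\rho^h$. At most $C'\rho^{-\eta h}$ cells have $\sup f\ge f^*-3\nu\rho^h$.

**Definition 2.3.** For $s\in[0,m]$, the class $\mathcal G(s,C)$ consists of the 1-Lipschitz functions $g:\mathbb R^m\to\mathbb R$ with two properties.

- The maximum $g^*$ is attained at a point of norm at most $1/2$.
- For each $\epsilon\in(0,1]$, the set $\{\|z\|\le d:g(z)\ge g^*-\epsilon\}$ is covered by at most $C\epsilon^{-s}$ balls of radius $\epsilon$.

We write $\mathcal R_n(A)$ for the supremum over this class of the regret of SequOOL on the default partition.

These functions satisfy Assumption 2.2 with $\nu=6\sqrt d$, $\rho=3^{-1/d}$ and
$$\eta=s+d-m,$$
by Fact F1 in Section 7. For $s=m$ and large $C$, the covering condition is vacuous.

**Definition 2.4.** For $Q\ge1$, let
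$$\Psi_A(Q)=\min\{\|u\|:u\in\mathbb Z^d\setminus\{0\},\ \|u_\perp\|\le1/Q\},\qquad \Delta_A(Q)=\frac1{Q\,\Psi_A(Q)}.$$
The *Diophantine exponent* $\omega(A)$ is the supremum of all $w$ such that $\|u_\perp\|\le\|u\|^{-w}$ for infinitely many $u\in\mathbb Z^d$.

The function $\Psi_A$ is nondecreasing and at least 1. Minkowski's theorem, applied to $\{\|v_\parallel\|\le U,\ \|v_\perp\|\le1/Q\}$, gives $\Psi_A(Q)=O(Q^{(d-m)/m})$. Hence, for some $c_d>0$,
$$c_dQ^{-d/m}\le\Delta_A(Q)\le Q^{-1},\qquad \Delta_A(LQ)\le\Delta_A(Q)/L\quad(L\ge1).\tag{1}$$

**Example 2.5.** Let $A=(1,\xi)/\sqrt{1+\xi^2}$. Then $\|u_\perp\|$ is proportional to $|u_1\xi-u_2|$. For rational $\xi$, $\Delta_A(Q)$ has order $Q^{-1}$. For the golden ratio it has order $Q^{-2}$. For any irrational $\xi$, $\omega(A)+1$ is the irrationality exponent of $\xi$, so $\omega(A)$ takes every value in $[1,\infty]$.

## 3 THE ALGORITHM AND ITS THRESHOLDS

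> **Algorithm 1: SequOOL** (Bartlett et al., 2019)
>
> **Require:** number of openings $n$. Opening a cell evaluates $f$ at the centers of its children.
> 1. Set $h_{\max}=\lfloor n/\sum_{j\le n}j^{-1}\rfloor$ and $w_h=\lfloor h_{\max}/h\rfloor$. Open the root.
> 2. For $h=1,\dots,h_{\max}$, open the $w_h$ evaluated cells of depth $h$ with the largest values, or all of them if there are fewer.
> 3. **Return** the best evaluated center.

Ties are broken by any fixed ordering of the cells. At depths of order $\log n$, the width $w_h$ has order
$$W=n/\log^2n.$$

The algorithm only compares values. We may therefore describe a run by a *cost* $\phi$, any strictly decreasing function of $g$, evaluated at positions. The *threshold* $t_h$ is the $w_h$-th smallest cost of an evaluated cell of depth $h$. It is $\infty$ if there are fewer than $w_h$ such cells.

**Proposition 3.1.**

1. Every evaluated cell of depth $h$ with cost below $t_h$ is opened. Every opened one has cost at most $t_h$.
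2. The thresholds are nonincreasing in $h$.
3. Suppose $\max(\phi,\theta)=\max(\phi',\theta)$ for a constant $\theta$. Then the two runs open the same cells at every depth with $t_h>\theta$, and $\max(t_h,\theta)=\max(t'_h,\theta)$ for all $h$.

*Proof.* Part 1 is the definition. Part 2 holds because a middle child has its parent's cost and $w_{h+1}\le w_h$.

For part 3, suppose both runs evaluate the same cells at depth $h$. Their thresholds then agree after truncation at $\theta$. If $t_h>\theta$, both open all cells of cost at most $\theta$ and rank the others identically, so the induction continues. If $t_h\le\theta$, both thresholds stay at most $\theta$ by part 2. ∎

The next example shows that $\eta$ need not describe the actual regret.

**Example 3.2.** Let $m=1$ and $g(z)=-|z-z^*|$ with $|z^*|\le1/2$, so $\eta=d-1$. A cell contains a maximizer exactly when its position is within a certain distance of $z^*$, and this distance is the same for all cells of one depth. By induction, the best evaluated cell of each depth contains a maximizer. Thus $r_n=O(3^{-h_{\max}/d})$ for every $A$.

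## 4 THEORETICAL ANALYSIS

We first measure how densely the grid projects onto the subspace, which gives the upper bound. We then construct functions on which SequOOL gains nothing beyond this. Complete proofs are in Section 7.

**Lemma 4.1.** Let $Q=3^k$, with $k$ sufficiently large.

1. If $x^*\in[-1+\tau,1-\tau]^d$ with $\tau>0$, some $c\in\Lambda_k$ has $\|A(c-x^*)\|\le\Delta_A(Q/L)$. Here $L$ and the required size of $k$ depend only on $d$ and $\tau$.
2. In every ball of radius $1/8$ in $\mathbb R^m$, at least a fifth of the volume is at distance at least $\Delta_A(4\sqrt d\,Q)$ from $A\Lambda_k$.

*Proof sketch.* The flatness theorem turns a gap in $A\Lambda_k$ into a short integer vector near the row space. Conversely, such a vector confines $A\Lambda_k$ to parallel slabs. See Section 7.1.

**Lemma 4.2.** Suppose that Assumption 2.2 holds and that $f$ has a maximizer in the interior of $\mathcal X$. Write $\rho=3^{-\alpha/d}$. Then, for all large $n$,
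$$r_n\le\Delta_A\big(W^{1/(\alpha\eta)}/L\big)^\alpha.$$
The constant $L$ and the required size of $n$ depend only on $d$, the constants in the assumption, and the distance of the maximizer from the boundary.

*Proof sketch.* Down to the depth reached in the usual analysis, SequOOL opens every optimal cell. One of them has the center supplied by Lemma 4.1. See Section 7.2.

The following lemma shows that a chain of opened cells far from a target must produce a child closer to it.

**Lemma 4.3.** Let $v_1,\dots,v_\ell$ have norm at most $b$, and let $0<\mu\le1$. Suppose that every unit vector $e$ has $|\langle e,v_j\rangle|\ge\mu b$ for some $j$. Let $y_1,\dots,y_\ell$ satisfy $y_{j+1}-y_j\in\{0,\pm v_j\}$ and $\|y_j\|\le T_j$, where each $T_j\ge6\ell b/\mu$. Then, for some $j$, one of $y_j,\ y_j\pm v_j$ has norm at most $T_j-\mu b/2$.

*Proof.* We may assume that all $\|y_j\|>T_j-\mu b/2\ge5\ell b/\mu$. Choose $j$ for $e=y_1/\|y_1\|$. Since $\|y_j-y_1\|\le\ell b$, we have $|\langle y_j,v_j\rangle|\ge\mu b\|y_j\|-2\ell b^2$. Hence
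$$\min_\pm\|y_j\pm v_j\|^2\le\|y_j\|^2-2\mu b\|y_j\|+5\ell b^2\le(\|y_j\|-\mu b/2)^2.\qquad∎$$

From now on, let $Q_n=(n/\log^2n)^{1/(s+d-m)}$.

**Lemma 4.4.** For every $A$ and $s\in[0,m]$ there are $C_0$ and $L$ such that, for every large $n$, some $g\in\mathcal G(s,C_0)$ has $r_n\ge\Delta_A(LQ_n)$.

*Proof sketch.* Place a steep peak in a gap of the projected grid. Add gentler peaks, called decoys, whose cells use up the openings. While $t_h=O(\lambda_h)$, no cell near the steep peak can move toward it.

The difficulty is that SequOOL may also lose track of the decoys, which would free it to explore the steep peak. When this starts to happen, we move each decoy to a point where many evaluated cells gather. Cells multiply by $3^d$ every $d$ depths, while the projected volume shrinks only by $3^m$, so these cells soon fill the width again. Proposition 3.1 ensures that the move does not alter the earlier run. See Section 7.3.

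Lemma 4.2, with $\alpha=1$ and $x^*=A^\top z^*$, and Lemma 4.4 together give the main result.

**Theorem 4.5.** For every $A$, every $s\in[0,m]$ and every $C\ge C_0(A,s)$, there is a constant $L$ such that, for all large $n$,
$$\boxed{\ \Delta_A(LQ_n)\ \le\ \mathcal R_n(A)\ \le\ \Delta_A(Q_n/L).\ }$$

The previously known bound is $O(1/Q_n)$. The theorem says that the true regret is smaller by the factor $\Psi_A$.

**Corollary 4.6.** In the setting of Theorem 4.5, with $\eta=s+d-m$,
$$\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n(A))}{\log n}=\frac{1+1/\omega(A)}{\eta}.$$
If the row space contains a nonzero integer vector, then $\mathcal R_n(A)=\Theta(W^{-1/\eta})$. For Haar-almost every $A$,
$$\mathcal R_n(A)=\tilde\Theta(n^{-d/(m\eta)}).$$
For the same $A$, every function covered by Lemma 4.2 has $r_n=\tilde O(n^{-d/(m\eta)})$, with its own $\eta$.

*Proof.* If $w>\omega(A)$, then $\|u_\perp\|\ge c\|u\|^{-w}$ for some $c>0$ and all nonzero integer $u$. This gives $\Psi_A(Q)\ge(cQ)^{1/w}$. If $0<w<\omega(A)$, taking $Q=\|u\|^w$ gives $\Psi_A(Q)\le Q^{1/w}$ for arbitrarily large $Q$. Thus $\liminf\log\Psi_A(Q)/\log Q=1/\omega(A)$. The first claim follows because $\Psi_A$ is monotone and $Q_{n+1}/Q_n\to1$. In the second claim, $\Psi_A$ is bounded.

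For Haar-random $A$, we have $\Pr(\|u_\perp\|\le1/Q)=O((Q\|u\|)^{-(d-m)})$. Summing over $0<\|u\|\le U$ gives
$$\Pr(\Psi_A(Q)\le U)=O(U^mQ^{-(d-m)}).$$
Borel–Cantelli along $Q=3^k$ yields $\Delta_A(Q)=O(Q^{-d/m}\log^{2/m}Q)$ almost surely. The matching lower bound is (1). ∎

We can now measure the gain from alignment. On the partition of the true subspace, the theorem of Bartlett et al. applies to $g$ itself. It gives regret $\tilde O(n^{-1/s})$, or exponentially small regret if $s=0$. For almost every $A$ and $s>0$, the ratio of this exponent to the default one is
$$1+\frac{(d-m)(m-s)}{ds}.$$
Alignment therefore improves the worst-case exponent whenever $s<m$. On the plain Lipschitz class, $s=m$, both partitions have exponent $1/m$.

The hard functions in Lemma 4.4 have competing peaks. At a single well-conditioned peak, high dimension helps the default partition.

**Theorem 4.7.** Let $\kappa\ge1$, $\ell=\lceil8m+32\log d\rceil$ and $d\ge900\kappa^2\ell^3$. With probability at least $1-2/d$, a Haar-random $A$ has the following property.

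Let $g$ be any continuous function on $A\mathcal X$ with a unique maximizer $z^*=Ax^*$, where $x^*$ is interior to $\mathcal X$. Suppose that
$$g^*-g(z)=(1+o(1))\|\Sigma(z-z^*)\|^\alpha\qquad(z\to z^*)$$
for some $\alpha>0$ and some invertible $\Sigma$ of condition number at most $\kappa$. Then SequOOL on the default partition has
$$r_n=O(3^{-\alpha h_{\max}/d})=e^{-\Omega(n/\log n)}.$$

These functions have $\eta\ge(d-m)/\alpha$, so the known guarantee is at best $\tilde O(n^{-\alpha/(d-m)})$. The proof, in Section 7.4, applies Lemma 4.3 to short blocks of axes.

## 5 DISCUSSION AND CONCLUSION

On multi-index functions, the worst-case regret of the default partition is determined by the near-optimality dimension together with the arithmetic of the subspace. Rational directions such as $(1,0)$ and $(1,1)$, used in the motivating examples of Sunkara and Tripathy, are the worst case. Haar-random subspaces have the best possible exponent. If evaluations on a rotated cube are allowed, a random rotation of the partition attains this exponent for every $A$, without knowledge of $m$.

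The results require exact evaluations and an interior maximizer. They are asymptotic, with constants that grow quickly in $d$, and we make no claim about small budgets. The hard function in Lemma 4.4 depends on $n$, as is usual for worst-case bounds. The dimension condition in Theorem 4.7 has not been optimized. We do not know whether its conclusion holds for almost every $A$ whenever $d>m$.

## References

- Bartlett, P., Gabillon, V., and Valko, M. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.
- Bergstra, J. and Bengio, Y. Random search for hyper-parameter optimization. *JMLR* 13, 2012.
- Bousquet, O., Gelly, S., Kurach, K., Teytaud, O., and Vincent, D. Critical hyper-parameters: no random, no cry. arXiv:1706.03200, 2017.
- Bugeaud, Y. and Laurent, M. On exponents of homogeneous and inhomogeneous Diophantine approximation. *Moscow Math. J.* 5, 2005.
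- Cartis, C., Liang, X., Massart, E., and Otemissov, A. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825, 2024.
- Cassels, J. W. S. *An Introduction to Diophantine Approximation.* Cambridge, 1957.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- Fiegel, C., Gabillon, V., and Valko, M. Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*, 2020.
- Grill, J.-B., Valko, M., and Munos, R. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- He, X. Rotated sphere packing designs. *JASA* 112, 2017.
- Jones, D., Perttunen, C., and Stuckman, B. Lipschitzian optimization without the Lipschitz constant. *JOTA* 79, 1993.
- Kannan, R. and Lovász, L. Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128, 1988.
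- Kolda, T., Lewis, R., and Torczon, V. Optimization by direct search. *SIAM Review* 45, 2003.
- Munos, R. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- Qian, H. and Yu, Y. Scaling simultaneous optimistic optimization for high-dimensional non-convex functions with low effective dimensions. *AAAI*, 2016.
- Sunkara, R. and Tripathy, A. Adaptive partitioning schemes for optimistic optimization. *ICML*, 2025. arXiv:2610.04039.
- Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *JAIR* 55, 2016.

## 6 Notation

We write $B(z,r)$ for a closed ball in $\mathbb R^m$ and set $q=d-m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $d$. The distance from a cell to a point of $\mathbb R^m$ means the distance from its position. A cell counts as its own ancestor. A *round* consists of the depths $kd,\dots,kd+d-1$. Throughout, $n$ is sufficiently large.

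## 7 Proofs

We use four standard facts.

**F1 (counting).** At most $O_{d,R}(\lambda_h^{-q})$ cells of depth $h$ meet $A^{-1}B(p,R\lambda_h)$. If $\|p\|\le1/2$, then $\gtrsim\lambda_h^{-q}$ of them meet $A^{-1}\{p\}$. The first bound is a comparison of volumes. The second holds because $A^{-1}\{p\}\cap\mathcal X$ contains a $q$-dimensional disc of radius $1/2$.

**F2 (Khinchin's flatness theorem; see Kannan and Lovász, 1988).** There is a constant $N_d\ge1$ such that every convex body $E\subset\mathbb R^d$ without integer points satisfies $\max_E\langle u,\cdot\rangle-\min_E\langle u,\cdot\rangle\le N_d$ for some nonzero $u\in\mathbb Z^d$.

**F3 (Hardy–Littlewood).** For a finite measure $\pi$ on $\mathbb R^m$, the set of $z$ with $\sup_{r>0}\pi(B(z,r))/r^m>\theta$ has volume $\lesssim\pi(\mathbb R^m)/\theta$.

**F4 (Gaussian bounds; Davidson and Szarek, 2001).** Let $G$ be an $m\times p$ standard Gaussian matrix with $p\ge m$. Each of the following fails with probability at most $e^{-t^2/2}$:

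- $\sigma_{\max}(G)\le\sqrt p+\sqrt m+t$;
- $\sigma_{\min}(G)\ge\sqrt p-\sqrt m-t$;
- a given column has norm at most $\sqrt m+t$.

### 7.1 Proof of Lemma 4.1

*Part 1.* Put $Q'=\tau Q/(2N_d)$, which we may assume is at least 2. Put $D=\tau\Delta_A(Q')\le\tau/2$. The cylinder
$$E=x^*+\{v:\|v_\parallel\|\le D,\ \|v_\perp\|\le\tau/2\}$$
lies in $\mathcal X$. If it misses $\Lambda_k$, then F2 applied to $(Q/2)E$ gives a nonzero integer vector with
$$D\|u_\parallel\|+\tfrac\tau2\|u_\perp\|\le N_d/Q=\tau/(2Q').$$
Then $\|u_\perp\|\le1/Q'$ and $\|u\|\le\tau/(2Q'D)=\Psi_A(Q')/2$, a contradiction. So $E$ contains the required point.

*Part 2.* Let $u$ attain $\Psi_A(4\sqrt d\,Q)$. For $c\in\Lambda_k$, the number
$$Q\langle Au,Ac\rangle=Q\langle u,c\rangle-Q\langle u_\perp,c\rangle$$
is within $1/4$ of an even integer. Consider the points $z$ for which $Q\langle Au,z\rangle$ is within $1/4$ of an odd integer. They satisfy
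$$\|z-Ac\|\ge1/(2Q\|u\|)\ge\Delta_A(4\sqrt d\,Q).$$
They form parallel slabs of density $1/4$ and period $2/(Q\|Au\|)\le3/Q$. For large $Q$, these slabs fill at least a fifth of any ball of radius $1/8$. ∎

### 7.2 Proof of Lemma 4.2

Let $k$ be the largest integer with $3^{\alpha\eta k}\le\epsilon W$, for a small constant $\epsilon$. Since $kd=O(\log n)$, we can choose $\epsilon$ so that $C'\rho^{-\eta h}\le w_h$ for all $1\le h\le kd$. At these depths, every evaluated cell with value at least $f^*-\nu\rho^h$ is opened. By induction, every cell of depth at most $kd$ that contains a maximizer is opened. This is the argument of Bartlett et al., applied to all maximizers at once.

Take $c\in\Lambda_k$ from Lemma 4.1, and let $D=\Delta_A(3^k/L)$ be the bound given there. If $D>3^{-k}$, then $r_n\le\nu3^{-\alpha k}\le\nu D^\alpha$.

Otherwise, let $j\ge k$ be the largest integer with $3^{-j}\ge D$. The cube of half-side $3^{-j}$ centered at $c$ is a cell of depth $jd$. It contains the maximizer $c-A^\top A(c-x^*)$, so
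$$f^*-f(c)\le\nu3^{-\alpha j}\le\nu(3D)^\alpha.$$
Its ancestor of depth $kd$ has the same center and also contains that maximizer. Hence $c$ is evaluated. In both cases, (1) absorbs the constants into $L$. ∎

### 7.3 Proof of Lemma 4.4

Let $a$ be the smallest norm of a nonzero column of $A$, and let $d_0$ be the number of zero columns. Let $\Gamma$ be a large constant depending only on $d$, and put $K=4\Gamma^2/a$. We use costs of the form
$$\phi(z)=\min\{\psi(z),\,K\|z-z^*\|\},$$
and call $\psi$ the *decoy*.

Put $h_-=\frac12\log_3n$ and $h_+=\lceil2d^2\log_3n\rceil$. For $h\le h_-$ we have $3^h<w_h$, so $t_h=\infty$. For $h_-\le h\le h_+$ we have $w_h\asymp W$.

**Step 1: the initial decoy and the peak.** Choose a set $F_0\subset B(0,1/9)$ of $M$ points at mutual distances at least $\sigma$, with these properties:

- it is covered by $\lesssim\epsilon^{-s}$ balls of radius $\epsilon$, for every $\epsilon\le1$;
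- the number $\lambda=(M/W)^{1/q}$ satisfies $\lambda\asymp1/Q_n$;
- both $M$ and $\sigma/\lambda$ exceed a large constant depending on $d$.

For $s=0$, any sufficiently large fixed finite set works. For $s>0$, put $\gamma=2^{-m/s}\le1/2$ and take the Cantor set
$$F_0=\Big\{\tfrac1{9\sqrt m}\textstyle\sum_{j=1}^J\gamma^jb_j:\ b_j\in\{0,1\}^m\Big\}.$$
It has $M=2^{mJ}$ and $\sigma=M^{-1/s}/(9\sqrt m)$. Choose the largest $J$ with $M\le\epsilon_0Q_n^s$, for a small constant $\epsilon_0$.

From here through Step 4, implied constants depend neither on $\Gamma$ nor on how large $M$ and $\sigma/\lambda$ are.

Let $\psi_0=\operatorname{dist}(\cdot,F_0)$, and for now let $z^*$ be arbitrary. In the resulting run, let $h_1$ be the first depth with $t_h\le\sqrt d\lambda_h$. A cell meeting $A^{-1}F_0$ has cost at most $\sqrt d\lambda_h$. By induction, all such cells are opened at depths below $h_1$.

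Let $k$ be the least integer with $3^{-k}\le\epsilon_1\lambda$. By F1 and separation, $\gtrsim M3^{kq}\ge\epsilon_1^{-q}W$ cells of depth $kd$ meet $A^{-1}F_0$. In particular $kd\ge h_-$, while $\lambda\ge1/W$ gives $kd\le h_+$. For a small constant $\epsilon_1$, the count exceeds $w_{kd}$. Thus $h_1$ exists and is at most $kd$.

Conversely, $w_{h_1}$ cells of depth $h_1$ lie within $\sqrt d\lambda_{h_1}$ of $F_0\cup\{z^*\}$. So F1 gives $W\lesssim M\lambda_{h_1}^{-q}$, that is, $\lambda_{h_1}\lesssim\lambda$. There is therefore an integer $k'$ with
$$k'd\le h_1\le kd,\qquad3^{-k'}\asymp3^{-k}\asymp\lambda.$$

The integers $k$ and $k'$ depend only on $\lambda$ and $d$. The argument applies to every $z^*$, and also after moving the points of $F_0$ by $O(\lambda)$. We may thus make two further choices.

First, replace each $p\in F_0$ by $Ac_p$, where $c_p\in\Lambda_{k'}$ is nearest to $A^\top p$. Now $F_0\subset B(0,1/8)$, and its listed properties persist with $\sigma$ halved.

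Second, put $D=\Delta_A(4\sqrt d\,3^k)$. Apply Lemma 4.1(2) and F3 in a ball of radius $1/8$ whose center has norm $3/8$. They give a point $z^*$ with $1/4\le\|z^*\|\le1/2$ such that
$$\operatorname{dist}(z^*,A\Lambda_k)\ge D,\qquad\#\{c\in\Lambda_k:\|Ac-z^*\|\le r\}\lesssim\lambda^{-d}r^m\quad\text{for all }r>0.\tag{2}$$
From now on, $\psi_0$ and $h_1$ refer to these choices.

**Step 2: low thresholds freeze the cells near the peak.** Put $\bar t=\sqrt d\lambda_{h_1}$. Every decoy below will satisfy
$$\max(\psi,\bar t)=\max(\psi_0,\bar t).\tag{3}$$
By Proposition 3.1, its run has $t_h\le\bar t$ for $h\ge h_1$. Each cell opened at such a depth is therefore within $\bar t$ of a point of $F_0\cup\{z^*\}$, which we call its *site*. Sites are more than $10\bar t$ apart, and descendants of the cell stay within $\bar t$ of it. So its opened descendants have the same site.

Suppose that a cell with site $z^*$ is opened at a depth where $t_h\le\Gamma^2\lambda_h$. Its distance from $z^*$ is at most $t_h/K\le a\lambda_h/4$. A child with a different position is displaced by at least $2a\lambda_h/3$, so its distance exceeds $a\lambda_h/4$. We obtain:

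> **(∗)** Such a child is farther from $z^*$ than its parent. Its cost exceeds $t_h$, so it is not opened.

Steps 3 and 4 construct a decoy whose run satisfies
$$t_h\le\Gamma^2\lambda_h\qquad(h_1\le h\le h_+).\tag{4}$$

**Step 3: moving the decoy, when $d_0\le m$.** We first count the cells at the peak. Suppose that (4) holds up to depth $h$. By (∗), an opened cell of depth $h$ with site $z^*$ has the position of its ancestor of depth $h_1$. It is reached from that ancestor through middle children and splits along zero columns. One ancestor has at most $(3\lambda_{h_1}/\lambda_h)^{d_0}$ such descendants. By (2) with $r=\lambda_h$, the number of these cells is
$$\lesssim\lambda^{-d}\lambda_h^m(\lambda/\lambda_h)^{d_0}\lesssim\lambda^{-q}=W/M.$$
Since $M$ is large, at least $w_h/2$ opened cells have their site in $F_0$.

Call $(\psi,F,\delta,h')$, with $h'\ge h_1$, a *state* if the following hold.

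- **(a)** The function $\psi\ge0$ satisfies (3) and is $9\sqrt d\,\Gamma$-Lipschitz. Each set $\{\psi\le\epsilon\}$ is covered by $M$ balls of radius $\epsilon$.
- **(b)** The set $F$ consists of one point within $\bar t$ of each point of $F_0$, and $\min(\psi,\delta)=\min(\operatorname{dist}(\cdot,F),\delta)$.
- **(c)** The run has $t_h\le\Gamma^2\lambda_h$ for $h_1\le h\le h'$. Moreover, $t_{h'}\le\Gamma\lambda_{h'}/3$ and $t_{h'}<\delta$.

The tuple $(\psi_0,F_0,\infty,h_1)$ is a state. We show that every state either satisfies (4) or yields a state with larger $h'$. The process therefore ends with (4).

If $t_h\le\Gamma\lambda_h$ for all $h'\le h\le h_+$, then (4) holds. Otherwise, let $h''$ be the first depth in this range at which the inequality fails. By (c), $h''>h'+d$. Since thresholds do not increase, $h''$ is a multiple of $d$.

Let $I$ be the round ending at $h''-1$, and let $\zeta$ be the common value of $\lambda_h$ on $I$. Then
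$$\Gamma\zeta/3<t_h\le\Gamma\zeta,\qquad t_h<\delta\qquad(h\in I).$$
Put $\delta'=\zeta/(9\sqrt d)$.

*Finding new centers.* There are $\gtrsim W$ opened cells of depth $h''-1$ with sites in $F_0$. Take one, and let $p\in F$ be the point near its site. By (b), its ancestor at each depth $h\in I$ lies within $t_h$ of $p$.

Since $\sum_j\langle e,a_j\rangle^2=\|e\|^2$, Lemma 4.3 applies with
$$v_j=\tfrac23\zeta a_j,\qquad b=\tfrac23\zeta,\qquad\ell=d,\qquad\mu=d^{-1/2},$$
provided $\Gamma\ge12d^{3/2}$. So an ancestor at some depth $h\in I$ has a child within $t_h-3\delta'$ of $p$.

Each such child arises from at most $3^d$ of the original cells. Hence, for a single $h\in I$, there are $\gtrsim W$ evaluated cells of depth $h+1$ within $t_h-3\delta'$ of $F$. Fix this $h$.

Cover each $B(p,t_h-3\delta')$ by $\lesssim\Gamma^m$ balls of radius $\delta'/4$ centered inside it. Let $p'$ be the center of the ball holding the most of these cells, and let $F'$ be the set of points $p'$. Then $\gtrsim\Gamma^{-m}W$ evaluated cells of depth $h+1$ lie within $\delta'/4$ of $F'$. Call them *marked*.

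*Changing the decoy.* Put $\theta=t_h-\delta'$. On $B(p',2\delta')\subset B(p,\theta)$ we have $\psi\le\theta$. Define $\psi'=\max(\psi,\theta)$ outside the balls $B(p',2\delta')$. Inside each ball, let $\psi'$ be radial: it equals $\|z-p'\|$ up to radius $\delta'$, and then rises linearly to $\theta$ at radius $2\delta'$.

The pieces agree on their boundaries, and the radial slopes lie in $[1,9\sqrt d\,\Gamma]$. Also
$$\max(\psi',\theta)=\max(\psi,\theta),\qquad\theta<t_h\le\bar t.$$
For $\epsilon<\theta$, the set $\{\psi'\le\epsilon\}$ lies within $\epsilon$ of $F'$. The other sublevel sets are unchanged. By (3), each $p'$ is within $\bar t$ of its site. So (a) and (b) hold for $(\psi',F',\delta')$.

By Proposition 3.1, the new run has the same openings and thresholds up to depth $h$. In particular, it evaluates the marked cells.

*Refilling the width.* Let $J_1$ be the least integer with $3^{J_1}\ge36d$. Let $J_2\ge0$ be the least integer for which $3^{dJ_2}$ times the number of marked cells exceeds $w_{h_1}$. Then $3^{J_2}\lesssim\Gamma^{m/d}$. Put $\hat h=h+1+d(J_1+J_2)$, which is less than $h_{\max}$.

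From each marked cell, take $dJ_1$ steps to middle children, followed by $dJ_2$ arbitrary steps. The latter move the position by at most $\sqrt d\,\zeta3^{-J_1}\le\delta'/4$ in total. So all cells on these paths have cost at most $\delta'/2$.

If the new threshold $t'_{\hat h}$ exceeded $\delta'/2$, all these cells would be opened. But more than $w_{\hat h}$ of them have depth $\hat h$. Thus $t'_{\hat h}\le\delta'/2$.

Because $m<d$, we can take $\Gamma$ large enough that
$$\zeta/\lambda_{\hat h}\le3^{J_1+J_2+1}\le\Gamma/3.$$
It follows that $t'_{\hat h}\le\Gamma\lambda_{\hat h}/3$, and that $t'_j\le\Gamma\zeta\le\Gamma^2\lambda_j$ for $h\le j\le\hat h$. So $(\psi',F',\delta',\hat h)$ is a state, with $\hat h>h'$.

**Step 4: a fixed decoy suffices when $d_0>m$.** The decoy $\psi_0$ satisfies (a). We show that it also satisfies (4). Fix $h$ and put $r=\Gamma\lambda_h$. If $r>3^{-k'}$, then $t_h\le\bar t\le\sqrt d\,r\le\Gamma^2\lambda_h$.

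Suppose that $r\le3^{-k'}$. By pigeonhole, $\gtrsim\lambda^{-d}r^m$ points of $\Lambda_{k'}\cap[0,1/2]^d$ have images in one set of diameter $r$. Subtracting one of them gives as many grid vectors $v\in[-1/2,1/2]^d$ with $\|Av\|\le r$.

For each $p$ and $v$, the cell of depth $k'd$ centered at $c_p+v$ meets $A^{-1}F_0$. It is therefore evaluated, and its cost is at most $r$. Splits along zero columns give it at least $(3^{-k'}/\lambda_h)^m$ descendants of depth $h$ with the same position.

If $t_h>r$, all these descendants are opened. Their number is
$$\gtrsim M\lambda^{-d}r^m(\lambda/\lambda_h)^m=\Gamma^mW,$$
which exceeds $w_h$ for large $\Gamma$. So $t_h\le r$, and (4) holds.

**Step 5: the hard function.** Take the decoy $\psi$ from Step 3 or Step 4, and set
$$\bar\phi(z)=\min\{\max(\psi(z),D),\,K\|z-z^*\|\},\qquad g=-\bar\phi/K.$$
Since $D\le\bar t$, the decoy $\max(\psi,D)$ still satisfies (3). By (1), $D\gtrsim W^{-d}$, whereas $\lambda_{h_+}\le3n^{-2d}$. Thus $\Gamma^2\lambda_{h_+}\le D$. Proposition 3.1 and (4) now show that the run on $\bar\phi$ has
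$$t_h\le\max(\Gamma^2\lambda_h,D)\qquad\text{for all }h\ge h_1.$$

We claim that every evaluated cell is at distance at least $D$ from $z^*$. Up to depth $h_1$, this follows from (2). For larger depths, use induction. An opened cell with site $z^*$ has cost at least $KD>D$, which forces $t_h\le\Gamma^2\lambda_h$. By (∗), its children are no closer to $z^*$. Children of cells at other sites are far from $z^*$. This proves the claim.

Every evaluated cost is therefore at least $D$, while $\bar\phi(z^*)=0$. Since $3^k\asymp Q_n$, (1) gives
$$r_n\ge D/K\ge\Delta_A(LQ_n).$$

It remains to check that $g$ belongs to the class. It is 1-Lipschitz because $K\ge9\sqrt d\,\Gamma$, and
$$\{g\ge-\epsilon\}\subset\{\psi\le K\epsilon\}\cup B(z^*,\epsilon).$$
If $K\epsilon\ge\bar t$, the first set on the right is the $K\epsilon$-neighborhood of $F_0$. Otherwise it is covered by $M$ balls of radius $K\epsilon$, and $M\lesssim\epsilon^{-s}$ because $\epsilon<\sigma/2$. In both cases, $\lesssim K^m\epsilon^{-s}$ balls of radius $\epsilon$ suffice. Hence $g\in\mathcal G(s,C_0)$ with $C_0$ independent of $n$. ∎

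### 7.4 Proof of Theorem 4.7

**The random matrix.** Write $A=(GG^\top)^{-1/2}G$ with $G$ standard Gaussian. Divide the axes into consecutive blocks of length $\ell$, ignoring any remainder. Apply F4 with $t=2\sqrt{\log d}$, so that $\sqrt m+t\le\sqrt\ell/2$. With probability at least $1-2/d$:

- all columns of $G$ have norm at most $\sqrt\ell/2$;
- every block has least singular value at least $\sqrt\ell/2$;
- the singular values of $G$ lie in $[\sqrt d/2,3\sqrt d/2]$.

Then $\|a_i\|\le\sqrt{\ell/d}$ for all $i$. Also, for every unit vector $e$, each block has a column with $|\langle e,a_i\rangle|\ge1/(3\sqrt d)$. Almost surely $\Psi_A(Q)\to\infty$, by the proof of Corollary 4.6.

In round $k$, the vectors $v_i=\frac23 3^{-k}\Sigma a_i$ of each block therefore satisfy the hypotheses of Lemma 4.3 with
$$b_k=\tfrac23 3^{-k}\|\Sigma\|\sqrt{\ell/d},\qquad\mu=1/(3\kappa\sqrt\ell).$$
Put $T_k=6\ell b_k/\mu$.

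**Starting the induction.** Use the cost $\phi=(g^*-g)^{1/\alpha}$, and let $N(z)=\|\Sigma(z-z^*)\|$. By compactness, uniqueness of $z^*$ and the assumed expansion, there is a $k_0$ such that, for $k\ge k_0$,
$$|\phi-N|\le\mu b_k/8\quad\text{wherever }\min(\phi,N)\le4T_k.$$

Let $\phi_h$ be the least evaluated cost at depth $h$. It is nonincreasing in $h$. We prove that $\phi_{kd}\le3T_k$ for $k_0\le k\le h_{\max}/d$.

By Lemma 4.1(1), the best point of $\Lambda_k$ has cost $o(3^{-k})$. We enlarge $k_0$ so that this cost is at most $3T_{k_0}$ when $k=k_0$. For large $n$ all of $\Lambda_{k_0}$ is evaluated, which gives the base case.

**The inductive step.** Consider two consecutive blocks of round $k$, starting at depth $h$. Put $T=\max(\phi_h,T_k)\le3T_k$. One of the two blocks carries a chain of opened cells with costs at most $T$:

- If the best cell of depth $h$ and its successive middle children are opened throughout the first block, they form the chain.
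- Otherwise, the threshold falls to at most $T$ during the first block. Then any cell opened at the last depth of the second block forms the chain together with its ancestors in that block.

Along the chain, $N\le T+\mu b_k/8$. Lemma 4.3 gives an evaluated child with $N\le T-3\mu b_k/8$. Hence
$$\phi_{h+2\ell}\le\max(\phi_h,T_k)-\mu b_k/4.$$

A round contains $\lfloor d/(2\ell)\rfloor\ge432\kappa^2\ell^2=8T_k/(\mu b_k)$ disjoint pairs of blocks. So $\phi_{(k+1)d}\le T_k=3T_{k+1}$, which completes the induction.

Taking $k=\lfloor h_{\max}/d\rfloor$ gives $r_n\le(3T_k)^\alpha=O(3^{-\alpha h_{\max}/d})$. ∎
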